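# Pricing Mobile Data Offloading With Unequal Access Points: Which Costs Guarantee an Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the offloading market of Wang, Lau, Chen and Schober, data flows announce payments, and access points (APs) share each payment in proportion to the traffic they carry. Under capacity limits, this Stackelberg game was analyzed for identical APs, and a unique equilibrium was conjectured for unequal ones. We prove that a pure equilibrium exists whenever two explicit heterogeneity indices are small enough. The condition covers a neighborhood of every market with identical APs. For at least three APs and two flows, we then find all cost matrices that guarantee a pure equilibrium for all capacities and all admissible concave utilities: each AP's cost must be independent of the flow, and the first index must be at most one. For two APs with flow-independent costs, the exact limit is a cost ratio of three. The conjecture is therefore false. We also show that the uniqueness claimed for identical APs fails. In its place, we prove that unit prices and AP loads are unique, both for identical APs and for flow-independent costs with first index at most one.

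## I. Introduction

### A. Background

A cellular network can relieve congestion by moving traffic to nearby WiFi access points, provided their owners are paid. Wang, Lau, Chen and Schober [1] proposed a market for this purpose. Each flow posts a payment, and each AP divides its capacity among the flows to earn a proportional share of these payments. The flows are the leaders of a Stackelberg game, and the APs are the followers.

### B. Motivation

The main result of [1], its Theorem 6, concerns APs that have one common capacity and the same cost for any given flow. It asserts that a Stackelberg Nash equilibrium (SNE) exists and is unique if the APs respond symmetrically. Unequal costs and capacities are left open in [1, Sec. VI], where a unique equilibrium is expected.

The difficulty is that unequal APs fill up at different payments. A flow's payoff has a kink whenever an AP fills up or starts to serve that flow. Concave kinks can produce many equilibria, and convex kinks can leave none.

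### C. Contributions

Our results use two indices, $\kappa$ and $\delta$, computed from the costs and capacities.

- **Existence (Theorem 2).** An SNE exists if $\delta\le1/19$ and $\kappa+5(R-1)\delta\le1$, where $R$ is the number of APs. Costs may depend on both the AP and the flow, and no symmetric response is assumed. The setting of [1, Theorem 6] has $\kappa=\delta=0$.
- **Uniqueness (Theorem 3).** Payments need not be unique even for identical APs. Unit prices and loads are unique when $\kappa\le1$ in two families of markets, one of which includes identical APs. In these families the payments are also unique, unless an AP is full at zero shadow price.
- **An exact characterization (Theorem 4).** With $R\ge3$ and at least two flows, an SNE exists for all capacities and admissible utilities if and only if costs are flow-independent and $\kappa\le1$.

### D. Related Work

Three lines of work are relevant.

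The first is pricing in wireless networks. Bargaining [2] and salary-plus-bonus schemes [3] have been studied for offloading by a single operator. Competing flows appear in [1] and in the earlier relaying market of Chen, Libman and Leneutre [4].

The second is contest theory, since the followers play simultaneous lottery contests. A single contest with unequal players was solved by Hillman and Riley [5]. Xu, Zenou and Zhou [6] obtain existence and uniqueness results for general multi-battle contests by variational inequalities; see also [7]. Our Theorem 1 adapts these ideas and Rosen's monotonicity argument [8], and we regard it as a preliminary. Deng et al. [9] describe budget-constrained contestants by multipliers and show that competing designers may have no equilibrium. Their designers select two participants and their biases, so their game differs from ours.

The third is oligopoly theory. That a kink can support many equilibria goes back to Sweezy [10], and nonexistence caused by nonconcave payoffs to Roberts and Sonnenschein [11]. Part of our uniqueness proof uses the share method of Cornes and Hartley [12]. We know of no earlier existence criterion for the leaders' game of [1] with unequal capacity-limited APs.

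### E. Organization of Paper

Section II defines the game. Section III gives the existence and uniqueness results, and Section IV the characterization. Section V contains examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. System Model

There are $F\ge1$ flows and $R\ge2$ APs. AP $i$ has capacity $B_i>0$ and unit cost $e_i^f>0$ for flow $f$. The smallest cost is $e_{\min}$. AP $i$ carries $r_i^f\ge0$ units of flow $f$, and its *load* $y_i=\sum_fr_i^f$ may not exceed $B_i$. We write $X_f=\sum_ir_i^f$.

### B. Pricing Framework

Flow $f$ pays $C_f\ge0$. As in [1], the payoffs of flows and APs are

$$U_f=u_f(G_f)-C_f,\qquad G_f=\sum_i\log(1+r_i^f),\qquad V_i=\sum_f\Big(C_f\frac{r_i^f}{X_f}-e_i^fr_i^f\Big),\tag{1}$$

with $0/0=0$. All utilities are *admissible*: $u_f$ is concave and continuously differentiable on $[0,\infty)$, with $u_f(0)=0$ and $u_f'>0$.

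### C. Stackelberg Game

The flows choose $\mathbf C=(C_f)$ simultaneously. The APs then play a pure Nash equilibrium (NE), which is unique by Theorem 1. An SNE is a payment vector from which no flow gains by deviating, given this response.

### D. Heterogeneity Indices

Let $c_f=\sum_ie_i^f/(R-1)$ and $\hat s_i^f=1-e_i^f/c_f$, so that $\sum_i\hat s_i^f=1$. If all $\hat s_i^f$ are positive, they are the traffic shares in the market without capacity limits, and we define

$$\kappa=\max_f\sum_i(1-2\hat s_i^f)\Big(\frac{\max_j\hat s_j^f}{\hat s_i^f}-1\Big).\tag{2}$$

Every summand is nonnegative. If some $\hat s_i^f\le0$, we set $\kappa=\infty$.

For $\kappa<\infty$, let $b_i=B_i/\sum_jB_j$, $\ell_i=\min\{b_i,\min_f\hat s_i^f\}$ and $\tau=1-\sum_i\ell_i$. Define

$$\delta=\max_{f,g,i}\ \max_{\ell_i\le x\le\ell_i+\tau}\frac{|e_i^f-e_i^g-(c_f-c_g)(1-x)|}{c_f\,x}.\tag{3}$$

The inner maximum is attained at an endpoint. Both indices are continuous where $\kappa<\infty$. We have $\delta=0$ in two families:

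- (a) *Flow-independent costs:* $e_i^f=e_i$, with arbitrary capacities.
- (b) *Proportional markets:* $\hat s_i^f=b_i$ for all $i$ and $f$, with arbitrary $c_f$.

Identical APs, meaning $e_i^f=e^f$ and $B_i=B$, belong to family (b) and have $\kappa=0$.

## III. Stackelberg Game Equilibrium Analysis With Bounded Heterogeneity

We first describe the followers' response. We then show that small indices make each leader's payoff concave.

### A. Followers' Game

**Theorem 1.** *The followers' game always has exactly one NE. It is given by*

$$r_i^f=\frac{C_f}{p_f}s_i^f,\qquad s_i^f=\Big(1-\frac{e_i^f+\lambda_i}{p_f}\Big)_+,\qquad\sum_is_i^f=1,\tag{4}$$

*where $\lambda$ is the unique vector for which*

$$\lambda_i\ge0,\qquad y_i\le B_i,\qquad\lambda_i(B_i-y_i)=0.\tag{5}$$

*Both $\lambda$ and $r$ are continuous in $\mathbf C$. Suppose the payments converge and some capacities tend to zero, while the other capacities, at least two, stay fixed. Then $r$ converges to the NE of the market without the vanishing APs.*

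*Proof.* See Appendix A. ∎

We call $\lambda_i$ the *shadow price*, $p_f$ the *unit price* and $s_i^f$ the *share*. Equation (4) defines $p_f>e_{\min}$ as a continuous nondecreasing function of $\lambda$, even when $C_f=0$.

**Definition 1.** A market is *$\eta$-balanced* if $0<s_i^g\le(1+\eta)s_i^f$ for all $\mathbf C$, $i$, $f$ and $g$.

**Lemma 1.** *If $\kappa<\infty$ and $\delta<1$, the market is $\eta$-balanced with $\eta=2\delta/(1-\delta)$.*

*Proof.* See Appendix B. ∎

### B. Leaders' Game

Since $U_f\le u_f'(0)R\log(1+C_f/e_{\min})-C_f$, there is a bound $M$, independent of the capacities, above which any payment gives a negative payoff. The SNEs are therefore the equilibria of the leaders' game restricted to $[0,M]^F$.

One inequality controls both the curvature and the kinks of $G_f$.

**Lemma 2.** *Let $\eta\ge0$ and $\kappa+2(R-1)\eta\le1$. Consider a followers' NE and a flow whose shares $s_i$ are all positive. Let $N$ be any set of APs with zero shadow price, let $j$ be any AP, and let $X\ge0$. Put $q_i=1/(1+Xs_i)$ and $\theta_i=q_i/q_j-1$. Then*

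$$\sum_{i\in N}(1-2s_i)\theta_i+2\eta\sum_{i\notin N}s_i|\theta_i|\le1.\tag{6}$$

*Proof.* See Appendix C. ∎

**Lemma 3.** *In an $\eta$-balanced market with $\eta\le1/9$ and $\kappa+2(R-1)\eta\le1$, each $G_f$ is concave in $C_f$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Suppose that $\kappa<\infty$ and*

$$\delta\le\tfrac1{19},\qquad\kappa+5(R-1)\delta\le1.\tag{7}$$

*Then an SNE exists for all admissible utilities.*

*Proof.* Lemma 1 gives $\eta\le1/9$ and $2\eta\le5\delta$. By Lemma 3, $U_f$ is concave in $C_f$. By Theorem 1, it is continuous in $\mathbf C$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium [8, Theorem 1]. ∎

We next determine how much of the equilibrium is unique. Call AP $i$ *critical* if $y_i=B_i$ and $\lambda_i=0$.

**Theorem 3.** *Let $\kappa\le1$, and let the market belong to family (a) or (b). Then an SNE exists, and all SNEs have the same unit prices, shadow prices and loads. If no AP is critical at an SNE, the SNE is unique.*

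*Proof.* See Appendix E. ∎

Section V-A shows that the exception for critical APs is needed, even when the APs are identical.

## IV. Stackelberg Game Equilibrium Analysis With Arbitrary Capacities

We now ask which costs guarantee an equilibrium whatever the capacities.

**Definition 2.** A cost matrix is *safe* if an SNE exists for all capacities and all admissible utilities. A *counterexample* for a cost matrix is a choice of capacities and linear utilities $u_f(x)=\omega_fx$ with no SNE.

In the constructions we allow $B_i=\infty$, with $\lambda_i=0$. Theorem 1 and its proof still apply.

**Lemma 4.** *Suppose a submatrix with at least two APs has a counterexample, possibly with infinite capacities. Then the whole matrix has one with finite capacities.*

*Proof.* Give each additional flow the slope $e_{\min}$, so that paying zero is strictly dominant for it. Replace infinite capacities by numbers above $FM/e_{\min}$, which are never reached on $[0,M]^F$. Give each additional AP capacity $\epsilon$. If SNEs existed along a sequence $\epsilon\to0$, then by Theorem 1 a limit point would be an SNE of the smaller market. ∎

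There are two obstructions to safety. The first is a large spread of costs across APs.

**Lemma 5.** *Let $F\ge2$. A counterexample exists in each of these cases:*

1. *$1<\kappa<\infty$, and either $R=2$ or the costs are flow-independent;*
2. *$\kappa=\infty$.*

*Proof.* See Appendix F. ∎

The second is any dependence of costs on the flow.

**Lemma 6.** *If $R\ge3$, $\kappa<\infty$, and two flows have different cost vectors, then a counterexample exists.*

*Proof.* See Appendix G. ∎

**Theorem 4.** *Let $F\ge2$.*

1. *For $R\ge3$, a cost matrix is safe if and only if it is flow-independent and $\kappa\le1$.*
2. *For $R=2$, every safe matrix has $\kappa\le1$. A flow-independent matrix is safe if and only if $1/3\le e_1/e_2\le3$.*

*Proof.* Flow-independent costs have $\delta=0$, so $\kappa\le1$ suffices by Theorem 2. Lemmas 5 and 6 give necessity. For two APs with cost ratio $\rho\ge1$, we have $\kappa=(\rho-1)^2/(\rho+1)$, which is at most one exactly when $\rho\le3$. ∎

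Thus the threshold $1$ in (7) cannot be raised. For $R\ge3$, a bound on $\kappa$ alone cannot replace (7).

Part 1 does not extend to two APs. There $s_1^f=(e_2^f+\lambda_2)/(e_1^f+e_2^f+\lambda_1+\lambda_2)$. If $e_i^f=e^f$ and these costs lie within a factor $1.05$ of each other, the market is $1/9$-balanced for all capacities. Lemma 3 then shows that the matrix is safe.

## V. Numerical Examples

All values in this section are exact.

### A. Many Equilibria With Identical APs

Take $F=R=2$, $e_i^f=1$, $B_i=2$ and $u_f(x)=6x$. Each AP carries

$$r^f=\min\Big\{\frac{C_f}4,\ \frac{2C_f}{C_1+C_2}\Big\}$$

units of flow $f$, and $U_f=12\log(1+r^f)-C_f$ is concave in $C_f$. On the line $C_1+C_2=8$, its left and right derivatives are

$$\frac{12}{4+C_f}-1\qquad\text{and}\qquad\frac{12}{4+C_f}\Big(1-\frac{C_f}8\Big)-1.$$

Hence $(C_1,8-C_1)$ is an SNE for every $C_1\in[3.2,4.8]$.

This contradicts the uniqueness assertion of [1, Theorem 6]. Its proof sets $\partial U_f/\partial C_f=0$ at equilibrium, but here that derivative does not exist. In agreement with Theorem 3, all these equilibria have unit price $2$ and load $2$.

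### B. Offloading Cost

Consider three APs, at least two flows, flow-independent costs and $\rho\ge1$. The costs $(1,1,\rho)$ are safe exactly when $\rho\le10/7$. The costs $(1,\rho,\rho)$ are safe exactly when $\rho\le3/2$.

### C. Offloading Capacity

Let two flows have costs $(1,1,1)$ and $(1.1,1.1,1.1)$, so that $\kappa=0$. Capacities in the ratio $3:3:2$ give $\delta=1/30$, and an SNE exists for all admissible utilities. By Lemma 6, the same costs admit no SNE for some other capacities and utilities.

## VI. Conclusions

We have extended equilibrium existence in the offloading market from identical APs to all markets satisfying (7), and corrected the uniqueness statement for identical APs. For three or more APs and at least two flows, we have determined which costs guarantee a pure equilibrium for all capacities and admissible utilities.

Several questions remain. The safe flow-dependent matrices for two APs are not fully classified. Our uniqueness theorem covers only families (a) and (b), and the constants attached to $\delta$ in (7) are not optimized. We also make no claim about the convergence of price updates.

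## Appendix A: Proof of Theorem 1

**Characterization.** At an NE, no AP serves a flow that pays nothing. A paying flow is served by at least two APs. Indeed, if none served it, an AP could win the payment by diverting an arbitrarily small amount of traffic, and a sole server could gain by halving its amount.

Each AP therefore solves a smooth concave problem over the paying flows. With $p_f=C_f/X_f$ and $s_i^f=r_i^f/X_f$, its KKT conditions are (5) and

$$p_f(1-s_i^f)\le e_i^f+\lambda_i,\quad\text{with equality if }s_i^f>0.$$

These are equivalent to (4) and (5). Conversely, (4) makes every share smaller than one, so each paying flow has two servers and the KKT conditions are sufficient.

**Existence.** Equation (4) defines continuous loads $y_i(\lambda)$ with $\lambda_iy_i(\lambda)\le\sum_fC_f$. Take $\Lambda>\sum_fC_f/\min_iB_i$. By Brouwer's theorem, the map

$$\lambda_i\mapsto\min\{\Lambda,(\lambda_i+y_i(\lambda)-B_i)_+\}$$

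has a fixed point in $[0,\Lambda]^R$. No coordinate equals $\Lambda$, because that would force $y_i<B_i$. Hence (5) holds.

**Uniqueness.** Let $r$ and $\tilde r$ be NEs. Adding their first-order variational inequalities gives $\sum_{f:C_f>0}C_f\Phi_f\ge0$, where, omitting the index $f$,

$$\Phi=\sum_i\Big(\frac{1-s_i}X-\frac{1-\tilde s_i}{\tilde X}\Big)(Xs_i-\tilde X\tilde s_i)=-\|s-\tilde s\|^2-\frac{(X-\tilde X)^2}{X\tilde X}(1-s\cdot\tilde s).$$

Since $s\cdot\tilde s<1$, we get $r=\tilde r$. The multiplier of an AP with positive load is fixed by any flow it serves. An idle AP has multiplier zero.

**Limits.** We have $\lambda_i\le\sum_fC_f/B_i$, and (4) and (5) are closed conditions. Uniqueness therefore gives continuity.

If some capacities vanish, take two APs $i,k$ with fixed capacities. Then $p_f\le e_i^f+\lambda_i+e_k^f+\lambda_k$ stays bounded. So does each $\lambda_j$, since $\lambda_j\le\max_fp_f$. For the paying flows, every limit point satisfies (4) and (5) in the smaller market. ∎

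## Appendix B: Proof of Lemma 1

Suppose first that $\mathbf C\ne0$ and all shares are positive. Put $\mu=\sum_i\lambda_i/(R-1)$ and $w_g=C_g/p_g^2$. Then (4) becomes

$$p_g=c_g+\mu,\qquad r_i^g=w_gp_gs_i^g=w_g(p_g-e_i^g-\lambda_i).\tag{8}$$

Let $x_i=y_i/\sum_jy_j$. If $\lambda_i>0$, then $x_i\ge b_i$. If $\lambda_i=0$, then $s_i^g\ge\hat s_i^g$ for every $g$. Thus $x_i\ge\ell_i$ for all $i$, and consequently $x_i\le\ell_i+\tau$.

By (8), $\sum_gw_gp_g(s_i^g-x_i)=0$ and

$$p_g(s_i^g-x_i)-p_f(s_i^f-x_i)=e_i^f-e_i^g-(c_f-c_g)(1-x_i).$$

Averaging over $g$ with weights $w_g$ gives $p_f|s_i^f-x_i|\le\delta c_fx_i$. Hence

$$(1-\delta)x_i\le s_i^f\le(1+\delta)x_i.$$

The set of $\mathbf C\ne0$ at which all shares are positive is relatively open, and it contains all small $\mathbf C$. It is also relatively closed, because $s_i^f\ge(1-\delta)\ell_i$ on it. By connectedness it contains every $\mathbf C\ne0$. The last display proves the lemma there, and continuity covers $\mathbf C=0$. ∎

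## Appendix C: Proof of Lemma 2

We omit the flow index. The number $\theta_i=X(s_j-s_i)/(1+Xs_i)$ lies between $0$ and $(s_j-s_i)/s_i$. For any AP $k$, define

$$\Sigma_k=\sum_{i\in N:\,s_i<s_k}(1-2s_i)\frac{s_k-s_i}{s_i}.$$

Since $p\ge c$, each index in this sum satisfies $0<1-2s_i\le1-2\hat s_i$ and

$$\frac{s_k-s_i}{s_i}\le\frac{e_i-\min_le_l}{p-e_i}\le\frac{e_i-\min_le_l}{c-e_i}=\frac{\max_l\hat s_l}{\hat s_i}-1.$$

Hence $\Sigma_k\le\kappa$.

*Case I: no AP in $N\setminus\{j\}$ has share above $1/2$.* The first sum in (6) is at most $\Sigma_j\le\kappa$. The second term is at most $2\eta\sum_i|s_j-s_i|\le2\eta(R-1)$, so (6) follows.

*Case II: some $k\in N\setminus\{j\}$ has $s_k>1/2$.* Put $x=s_j/s_k\in(0,1)$. The term $i=k$ is at most $(2s_k-1)(1-x)$. Since $s_j-s_i\le x(s_k-s_i)$, the other terms of the first sum total at most $x\Sigma_k$. For $i\notin N$ we have $|s_j-s_i|\le1-s_k$. The left side of (6) is thus at most

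$$(2s_k-1)(1-x)+x\kappa+(1-\kappa)(1-s_k).$$

This expression is affine in $x$ and is at most one at $x=0$ and at $x=1$. ∎

## Appendix D: Proof of Lemma 3

Fix the other payments. Primes denote derivatives in $t=C_f>0$. Write $r_i=r_i^f$, $s_i=s_i^f$, $q_i=1/(1+r_i)$ and $W=\sum_gw_g$. All shares are positive, so (8) holds.

Conditions (4) and (5) are semialgebraic. Hence finitely many breakpoints divide $(0,\infty)$ into intervals on which $K=\{i:\lambda_i>0\}$ is constant. If $K$ is empty, each $r_i$ is linear in $t$. Otherwise let $N$ be the complement of $K$, let $n=|N|$, and put

$$E_g=\sum_{i\in N}e_i^g,\qquad S_g=\sum_{j\in K}s_j^g=\frac{E_g}{p_g}-n+1,\qquad D_g=2S_g+n-1=1+\sum_{i\in N}(1-2s_i^g)>0.$$

Adding the binding capacity constraints gives

$$\sum_gC_g\Big(\frac{E_g}{p_g^2}-\frac{n-1}{p_g}\Big)=\sum_{j\in K}B_j.\tag{9}$$

The left side has $\mu$-derivative $-\sum_gw_gD_g<0$. So $\mu$ is smooth on each interval, up to its positive endpoints. The same holds for each $\lambda_j$, which solves a linear capacity equation.

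**Step 1: derivatives of $\mu$.** At a given point, choose the units of money and traffic so that $p_f=W=1$. This multiplies all $r_i''$ by one positive constant. The weights $q_i$ keep their original values. Put

$$\alpha=w_f=t,\quad\beta=1-\alpha,\quad\Pi=\sum_{g\ne f}\frac{w_g}{p_g},\quad\bar D=\sum_gw_gD_g,\quad L_g=6S_g+4(n-1).$$

Differentiating (9) twice gives

$$m:=\mu'=\frac{S_f}{\bar D},\qquad\bar D\mu''=-2mD_f+m^2\sum_g\frac{w_gL_g}{p_g}.$$

If $n=0$, then $m=1$ and $\mu''=2(\Pi-\beta)$.

If $n\ge1$, balance gives $0<m\le5/9$ and $D_g\le\frac{10}9\bar D$. Also $0<L_g\le4D_g$, so $|-2D_f+m\alpha L_f|\le2D_f$. Therefore $|\mu''|\le\frac{10}9(2m+4m^2\Pi)$.

**Step 2: $r_j''\le0$ for $j\in K$.** Direct differentiation gives

$$w_f'=1-2\alpha m,\qquad w_f''=-4m+\alpha(6m^2-2\mu''),$$

$$p_gw_g'=-2mw_g,\qquad p_gw_g''=w_g(6m^2/p_g-2\mu'')\quad(g\ne f).$$

The functions $a_g=p_gs_j^g$ differ from each other by constants, and $\sum_gw_ga_g=B_j$. Differentiating this identity once gives $a_f'=-s_j+2m\sum_gw_gs_j^g$. Differentiating again, and eliminating $a_f''$ from $r_j''=(w_fa_f)''$, gives

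$$r_j''=\beta w_f''s_j-\alpha\sum_{g\ne f}w_g''a_g+2Qa_f',\qquad Q=w_f'-\alpha W'=\beta(1-2\alpha m)+2\alpha m\Pi.$$

Write $s_j^g=s_j(1+\xi_g)$, where $|\xi_g|\le1/9$. Substitution yields

$$\frac{r_j''}{s_j}=-\big[2\beta^2+2(1-m)^2\alpha\beta+2(2-m)\alpha m\Pi\big]+\mathcal E,\tag{10}$$

$$\mathcal E=\sum_{g\ne f}w_g\xi_g\Big(-\frac{6\alpha m^2}{p_g}+2\alpha\mu''+4mQ\Big).$$

Since $|Q|\le\beta+2\alpha m\Pi$,

$$|\mathcal E|\le\tfrac19\big[6\alpha m^2\Pi+2\alpha\beta|\mu''|+4m\beta(\beta+2\alpha m\Pi)\big].$$

For $n=0$, this is at most $\frac89\beta^2+2\alpha\Pi$, while the bracket in (10) equals $2\beta^2+2\alpha\Pi$.

For $n\ge1$, it is at most $0.25\beta^2+0.28\alpha\beta+1.5\alpha m\Pi$, while the bracket is at least $2\beta^2+0.39\alpha\beta+2.8\alpha m\Pi$.

In both cases $r_j''\le0$.

**Step 3: concavity between breakpoints.** From $X_f=t/p_f$ we obtain $w_f''=2X_f''+2\alpha m^2$. For $i\in N$ we have $r_i=X_f-e_i^fw_f$. Also $\sum_{j\in K}r_j=E_fw_f-(n-1)X_f$. At the normalized point, $e_i^f=1-s_i$ and $E_f=S_f+n-1$, so

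$$r_i''+\frac{1-2s_i}{D_f}\sum_{j\in K}r_j''=-2\alpha m^2\Big[1-s_i-(1-2s_i)\frac{E_f}{D_f}\Big]\le0.$$

The inequality holds because $0<E_f\le D_f$. Step 2 and Lemma 2 now give

$$\sum_iq_ir_i''\le\sum_{j\in K}r_j''\,\frac{q_j}{D_f}\Big[1-\sum_{i\in N}(1-2s_i)\Big(\frac{q_i}{q_j}-1\Big)\Big]\le0.$$

In the original units, it follows that

$$G_f''\le-\sum_i(q_ir_i')^2\le0.\tag{11}$$

**Step 4: breakpoints.** Let $[\cdot]$ denote the right value minus the left value at a breakpoint. Let $N$ now be the set of APs with zero shadow price at that point. It is nonempty, since otherwise $K$ would be locally constant.

For $i\in N$, the function $\lambda_i$ attains its minimum there, so $[\lambda_i']\ge0$. By (8),

$$[(r_i^g)']=w_g\big((1-2s_i^g)[\mu']-[\lambda_i']\big).$$

An AP $i\notin N$ remains full on both sides. Hence $[\lambda_i']=(1-2\bar s_i)[\mu']$, where $\bar s_i=\sum_gw_gs_i^g/W$. From $(R-1)\mu=\sum_i\lambda_i$ we get $A[\mu']=\sum_{i\in N}[\lambda_i']$, where

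$$A=|N|-1+2\sum_{i\notin N}\bar s_i=1+\sum_{i\in N}(1-2s_i)+2\sum_{i\notin N}(\bar s_i-s_i).$$

Since $A>0$, we have $[\mu']\ge0$. Choose $j\in N$ with the smallest $q_j$. Then $\sum_{i\in N}q_i[\lambda_i']\ge q_jA[\mu']$, and so

$$[G_f']\le w_fq_j[\mu']\Big(\sum_{i\in N}(1-2s_i)\theta_i+2\sum_{i\notin N}(\bar s_i-s_i)\theta_i-1\Big).$$

Balance gives $|\bar s_i-s_i|\le\eta s_i$, so $[G_f']\le0$ by Lemma 2. Together with (11) and continuity at $t=0$, this proves concavity. ∎

## Appendix E: Proof of Theorem 3

Existence follows from Theorem 2.

**Identities for one flow.** Let a single flow pay $T$, with all shares positive. Let the APs in $K$ be full, and let those in the complement $N$ have zero shadow price. Then $y_i=X-e_iX^2/T$ for $i\in N$, and $X=\sum_KB_j+\sum_Ny_i$.

In the notation of Appendix D, differentiation gives $\partial y_i/\partial B_j=-(1-2s_i)/D$ for $i\in N$ and $j\in K$. Hence, for any positive weights $q_i$,

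$$\sum_iq_i\frac{\partial y_i}{\partial B_j}=\frac{q_j}D\Big[1-\sum_{i\in N}(1-2s_i)\Big(\frac{q_i}{q_j}-1\Big)\Big].\tag{12}$$

The loads are homogeneous of degree one in the payment and the capacities together. Therefore

$$y_i-Ty_i'=\sum_{j\in K}B_j\frac{\partial y_i}{\partial B_j},\qquad\text{and for }i\in N,\quad Ty_i'=\frac{X((n-1)s_i+S)}D>0.\tag{13}$$

**Family (a).** Put $T=\sum_fC_f$ and $\sigma_f=C_f/T$. By Theorem 1, prices and loads are those of a single flow paying $T$, and $r_i^f=\sigma_fy_i(T)$.

If $\mathbf C=0$ is an SNE, then $u_f'(0)\le c_f$ for all $f$. Every positive payment then gives a negative payoff, so there is no other SNE. We may thus assume $T>0$.

Let $H(\sigma,T)=\sum_i\log(1+\sigma y_i(T))$. By (13), $H$ is nondecreasing in both arguments. The one-sided derivatives of $G_f$ in $C_f$ are $J^\pm(\sigma_f,T)$, where

$$J^\pm=(1-\sigma)H_\sigma/T+H_T^\pm.$$

For $\sigma>0$, the vector $\sigma y(T)$ is the response to one flow that pays $\sigma T$ to APs with capacities $\sigma B_i$. That market has $\delta=0$, so $H$ is concave in $T$ by Lemmas 1 and 3.

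Put $q_i=1/(1+\sigma y_i)$. Equations (12) and (13) and Lemma 2 give, on either side of $T$,

$$TH_{\sigma T}=\sum_iq_i^2Ty_i'\le\sum_iq_iTy_i'\le\sum_iq_iy_i=H_\sigma.$$

For $\sigma>0$, the first inequality is strict if $y'\ne0$, and the second is strict if $y'=0$. Two facts follow.

1. $J^\pm$ is strictly decreasing in $\sigma$, because its derivative is $(1-\sigma)H_{\sigma\sigma}/T+H_{\sigma T}^\pm-H_\sigma/T$.
2. If $\sigma>0$, $T<\tilde T$ and $J^-(\sigma,\tilde T)>0$, then $J^-(\sigma,\tilde T)<J^+(\sigma,T)$. For $\sigma<1$ the inequality is strict because $H_\sigma/T$ strictly decreases in $T$. For $\sigma=1$ it is strict by (11).

Suppose two SNEs have totals $T<\tilde T$. Choose $f$ with $\tilde\sigma_f\ge\sigma_f$ and $\tilde\sigma_f>0$. Its optimality conditions give

$$1\le u_f'(H(\tilde\sigma_f,\tilde T))J^-(\tilde\sigma_f,\tilde T)<u_f'(H(\sigma_f,T))J^+(\sigma_f,T)\le1,$$

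a contradiction. So $T$ is unique, and with it the prices and loads. If no AP is critical, then $J^+=J^-$ at $T$. Fact 1 then gives the same contradiction whenever $\tilde\sigma_f>\sigma_f$, so the SNE is unique.

**Family (b).** Let $\bar B=\sum_iB_i$. The followers' response is

$$s_i^f=b_i,\qquad\lambda_i=\mu(1-b_i),\qquad p_f=c_f+\mu,$$

where $\mu\ge0$ is the least number with $\sum_fC_f/(c_f+\mu)\le\bar B$. Thus $U_f=v_f(X_f)-C_f$, where $v_f(X)=u_f(\sum_i\log(1+b_iX))$ has a strictly decreasing derivative.

Let $X_f^0$ maximize $v_f(X)-c_fX$. The left derivative of $X_f$ in $C_f$ is at most $1/c_f$, so every SNE has $X_f\le X_f^0$. An SNE with spare capacity has $X_f=X_f^0$ for all $f$, and is therefore the only SNE.

Otherwise all SNEs have $\sum_fX_f=\bar B$. Put $\alpha_f=w_f/W$. The right derivative of $X_f$ in $C_f$ is $(1-\alpha_f)/p_f$, so

$$v_f'(X_f)\le\frac{p_f}{1-\alpha_f}=p_f+\frac{X_f}{W-w_f}.\tag{14}$$

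The right side is infinite if $\alpha_f=1$. Equality holds if $\mu>0$ and $X_f>0$.

It suffices to show that two SNEs with $\tilde\mu\ge\mu$ and $\tilde\mu>0$ coincide. Suppose that $\mathcal A=\{f:\tilde X_f>X_f\}$ is nonempty. For $f\in\mathcal A$, (14) gives

$$\tilde\alpha_f<\alpha_f\qquad\text{and}\qquad\tilde W-\tilde w_f>W-w_f.$$

Every $g\notin\mathcal A$ has $\tilde w_g\le w_g$, and one of these flows has $\tilde\alpha_g>\alpha_g$. Hence $\tilde W<W$. But then $\tilde w_f<w_f$ for all $f\in\mathcal A$ as well, which contradicts $\tilde W-\tilde w_f>W-w_f$.

Thus $\tilde X_f=X_f$ for all $f$. If $\tilde\mu>\mu$, then (14) gives $\tilde\alpha_f<\alpha_f$ for every paying flow. This is impossible, since both vectors sum to one. ∎

## Appendix F: Proof of Lemma 5

By Lemma 4, two flows $f,g$ and a subset of the APs suffice. Let $K$ be the set of APs with finite capacity. Let $\Gamma(T)$ be the value of $G_f$ at payments $(C_f,C_g)=(T,0)$.

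Both constructions below have a threshold $T_0$. No AP is full for $T<T_0$, and $\lambda_j>0$ for all $j\in K$ when $T>T_0$. Moreover $\sup\Gamma>\Gamma(T_0)$.

Let $\omega^*\in(0,\infty)$ be the infimum of the slopes $\omega$ for which $\omega\Gamma(T)-T$ has a maximizer in $[T_0,\infty)$. By continuity, at $\omega^*$ there are maximizers $T^-\le T_0\le T^+$. We will arrange three properties:

- (i) $T_0$ is not a maximizer at $\omega^*$.
- (ii) At $T^+$, all APs serve $f$, and $\partial\Gamma/\partial B_j<0$ for all $j\in K$.
- (iii) At every payment vector $(T,0)$, some $j\in K$ has $s_j^g>0$.

**These properties give a counterexample.** Let $p_g^0$ be the price of $g$ at $\lambda=0$. By (iii) and (4), $p_g>p_g^0$ at $(T,0)$ whenever $T>T_0$.

By (i), there is $\gamma>0$ such that no best response of $f$ lies within $\gamma$ of $T_0$, provided $\omega_f\in[\omega^*-\gamma,\omega^*]$ and $C_g\le\gamma$. Let $M$ be the payment bound for slope $\omega^*$. There are $z_0\in(0,\gamma]$ and $\gamma'>0$ such that, for $0\le z\le z_0$:

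- $\lambda=0$ at $(T,z)$ if $T\le T_0-\gamma$;
- $p_g\ge p_g^0+\gamma'$ at $(T,z)$ if $T_0+\gamma\le T\le M$;
- $G_f(T^+,z)>\Gamma(T^+)$ if $z>0$.

The first two statements follow from continuity. For the third, the allocation of $f$ is the one-flow response for the residual capacities $B_j-r_j^g$, so (ii) and (iii) apply.

We have $U_g\le\omega_gR\log(1+C_g/(Rp_g))-C_g$. Choose $\omega_g\in(p_g^0,p_g^0+\gamma')$ so close to $p_g^0$ that every payment above $z_0$ gives $g$ a negative payoff. Without capacity limits, $g$ then has a unique optimal payment $z^*\in(0,z_0]$. Finally choose $\omega_f\in(\omega^*-\gamma,\omega^*)$ so close to $\omega^*$ that

$$\omega_fG_f(T^+,z^*)-T^+>\max_T\,(\omega_f\Gamma(T)-T).$$

Consider an SNE. If $C_f\le T_0-\gamma$, then $C_g=z^*$, and $f$ gains by moving to $T^+$. If $C_f\ge T_0+\gamma$, then $C_g=0$, and $C_f$ is not optimal because $\omega_f<\omega^*$. So no SNE exists.

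**Case 1.** Let $f$ attain the maximum in (2), and let AP 1 be its cheapest AP. Set $B_1=L$ and make the other capacities infinite. Then $T_0=c_fL/\hat s_1^f$, and all APs serve $f$ for every $T>0$. Property (iii) holds, because either $R=2$ or $s^g=s^f$.

At $T_0$, with $q_i=1/(1+y_i)$, the bracket in (12) tends to $1-\kappa<0$ as $L\to\infty$. For large $L$, (13) therefore shows that $\Gamma'$ jumps upward at $T_0$. This proves (i).

For (ii), use the increasing function $\chi(y)=\log(1+y)-y/(1+y)$. The loads are linear below $T_0$, so optimality of $T^-$ gives

$$\Gamma(T^-)-T^-/\omega^*=\sum_i\chi(y_i(T^-)).$$

The left side equals $\Gamma(T^+)-T^+\Gamma'(T^+)$. By (13),

$$B_1\frac{\partial\Gamma}{\partial B_1}(T^+)=\sum_i\chi(y_i(T^-))-\sum_i\chi(y_i(T^+))<0.$$

**Case 2.** Some flow $f$ has an AP $k$ with zero share at $\lambda=0$. Let $p^0$ and $s_j^0$ be its price and shares there, and put $e=e_k^f\ge p^0$. Keep only AP $k$ and the set $K=\{j:s_j^0>0\}$. Set $B_j=Ls_j^0$ for $j\in K$, and $B_k=\infty$. Every flow has two positive shares, so (iii) holds.

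Substitution in (4) and (5) shows that $T_0=p^0L$ and that, for $T>T_0$,

$$y_j=B_j,\quad\lambda_j>0\quad(j\in K),\qquad y_k=\big(\sqrt{TL/e}-L\big)_+.$$

Since $\Gamma(4eL)=\Gamma(T_0)+\log(1+L)$, we have $\omega^*\le4eL/\log(1+L)=o(L)$. The left derivative of $\Gamma$ at $T_0$ is below $R/T_0$, so (i) holds for large $L$.

The function $\Gamma$ is constant on $[T_0,eL]$, so $T^+>eL$. The first-order condition there is $1+y_k=\omega^*/(2p_f)$, which is $o(L)$. Thus $s_k\to0$ and $q_k/q_j\to\infty$ for $j\in K$. Equation (12) gives (ii) for large $L$. ∎

## Appendix G: Proof of Lemma 6

We construct a kink at which a small flow must settle and which a large flow always leaves.

**Construction.** By Lemma 4, keep two flows and three APs on which their costs differ. Deleting APs raises prices, so the shares at $\lambda=0$ remain positive. In this market put $d_i^h=c_h-e_i^h>0$ for each flow $h$. Then $c_h=\sum_id_i^h$ and $e_1^h+e_2^h=c_h+d_3^h$.

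The vectors $d^h$ determine the costs. We can therefore label the flows and APs so that $\Delta=d_3^g-d_3^f>0$. Take capacities $(\infty,1,\epsilon)$, fix $0<\lambda^*<\min\{\Delta,d_2^g\}$, and put

$$P_f=c_f+d_3^f+\lambda^*,\qquad P_g=c_g+d_3^f+\lambda^*,\qquad T^*=P_f^2/e_1^f.$$

Let $\omega_f=2T^*$, and choose

$$P_g<\omega_g<\min\Big\{e_1^g+e_2^g,\ \frac{P_g(P_g+2\Delta)}{P_g+\Delta}\Big\}.\tag{15}$$

Suppose that SNEs exist along a sequence $\epsilon\to0$.

**Location of the SNEs.** If $C_g>0$, a nonnegative payoff requires $p_g<\omega_g$. Then (4) gives $s_3^g\ge(e_1^g+e_2^g)/\omega_g-1>0$. Since $r_3^g\le\epsilon$, the ratio $z=C_g/\epsilon$ is bounded, and we may assume that it converges.

Consider $f$ alone with APs 1 and 2. Once AP 2 is full, its value is $\Gamma(T)=\log2+\frac12\log(T/e_1^f)$. Just before that point, $T\Gamma'(T)=\sum_iy_i/(1+y_i)>1/2$. Thus $\Gamma$ is strictly concave, and $T^*$ is the unique optimal payment. Theorem 1 now gives

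$$C_f\to T^*,\qquad p_f\to P_f,\qquad\lambda_2\to\lambda^*,\qquad\liminf\lambda_3\ge P_f-e_3^f>0.$$

So, for small $\epsilon$ and near each SNE, APs 2 and 3 are full. APs 1 and 2 have positive shares in both flows; for AP 2 in flow $g$, this uses $\lambda^*<d_2^g$.

**Local equations.** Put $w_h=C_h/p_h^2$ and $a_h=p_hs_3^h$. By (4),

$$r_2^h+r_3^h=e_1^hw_h,\qquad p_h+a_h=c_h+d_3^h+\lambda_2,\qquad a_h=\big(d_3^h+\tfrac12(\lambda_2-\lambda_3)\big)_+.$$

Thus $a_f=(a_g-\Delta)_+$. Using the capacity equations, including $w_fa_f+w_ga_g=\epsilon$, we obtain

$$e_1^fw_f+e_1^gw_g=1+\epsilon,\qquad p_g-p_f=c_g-c_f+\Big(\Delta-\frac{p_g^2}z\Big)_+,\qquad r_3^f=\frac{w_f(\epsilon-\Delta w_g)_+}{w_f+w_g}.\tag{16}$$

The positive part in the middle equation is zero when $z=0$.

There are two branches, $\Delta z\le p_g^2$ and $\Delta z\ge p_g^2$. On each, the first two equations have a nonsingular Jacobian in $(p_f,p_g)$ at $\epsilon=0$. Hence the prices and the ratios $r_i^g/\epsilon$ extend smoothly in $(\epsilon,C_f,z)$ to $\epsilon=0$. On each branch, $\partial G_g/\partial C_g$ therefore converges to $\partial(z/p_g)/\partial z$, evaluated at $\epsilon=0$ with $p_f=P_f$ fixed.

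After passing to a subsequence, one of three cases holds throughout.

*Case I: $\Delta z<p_g^2$.* The limit of the derivative is $1/P_g>1/\omega_g$. Flow $g$ gains by paying more.

*Case II: $\Delta z>p_g^2$.* In the limit, $s=p_g/z$ satisfies $p_g(1+s)=P_g+\Delta$ and $0<s\le\Delta/P_g$. Implicit differentiation and (15) give

$$\frac{\partial(z/p_g)}{\partial z}=\frac{(1+s)^2}{(1+2s)(P_g+\Delta)}\le\frac{P_g+\Delta}{P_g(P_g+2\Delta)}<\frac1{\omega_g}.$$

Flow $g$ gains by paying less.

*Case III: $\Delta z=p_g^2$.* Fix $C_g$ and vary $C_f$. By (16), $p_g$ increases with $p_f$, with slope below one on the left and equal to one on the right. Also

$$C_f=p_f^2(1+\epsilon-e_1^gw_g)/e_1^f.$$

Hence $dp_f/dC_f$ is positive and jumps down, while $dr_3^f/dC_f$ jumps up from zero.

Regard $G_f$ as a smooth function of $(C_f,p_f,r_3^f)$, using $r_1^f=w_f(p_f-e_1^f)$ and $r_2^f=e_1^fw_f-r_3^f$. With $q_i=1/(1+r_i^f)$, we have $1/2\le q_2<1$. Therefore

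$$\frac{\partial G_f}{\partial p_f}=w_f\big(q_1(1-2s_1^f)-2q_2(1-s_1^f)\big)<0,\qquad\frac{\partial G_f}{\partial r_3^f}=1-q_2>0.$$

Both jumps raise the derivative of $U_f$ in $C_f$, so the payment of $f$ is not a local maximizer.

Each case contradicts equilibrium. Hence no SNE exists for small $\epsilon$. ∎
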